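# Adaptivity and Ambiguity in Newsvendor Models: Optimal Regret Rates for Several Rounds of Moment Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robust newsvendor describes demand by a few expectations. Some of these, such as the semivariance, can be specified only after others are known. We ask what the best such description can achieve. In each of $r$ rounds, a deterministic policy chooses $k$ bounded functions of demand and learns their exact expectations. It then places an order.

For one product with bounded demand and a fixed critical fractile, the minimax regret is $k^{-3r/2}$, up to a constant factor per round. Second-order statistics on $k$ intervals give only $k^{-r}$.

For $d$ products, with nonnegative orders in the unit ball and a convex 1-Lipschitz cost, a known smoothing method gives regret at most $2/(r+1)$ from $d$ expectations per round. We prove that no choice of statistics improves this rate in general. If $d\ge Cr^4\log(2rk)$, there is a piecewise linear cost, with many pieces, for which every policy has regret at least $1/(10(r+2))$. Under a similar condition on $d$, the same lower bound holds for randomized policies that see approximate expectations or locally private samples.

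## 1 Introduction

A newsvendor buys $q$ units at unit cost $c$ before observing the demand $D$, and sells $\min\{D,q\}$ units at a price $p>c$. If the distribution of $D$ is known, the best order is its $1-\frac cp$ quantile. Since Scarf [18], a large literature has assumed instead that only certain expectations are known. The order is then judged against every distribution with those expectations. Its largest regret over this set measures the value of the missing information (Perakis and Roels [17]).

Which expectations should the newsvendor ask for? Natarajan, Sim and Uichanco [14] add the semivariance to the mean and variance, and show that this can narrow the range of expected profits considerably. They extend their model to moments on several intervals and to piecewise linear objectives. They also ask how the intervals should be chosen, and suggest quantiles.

Both proposals are sequential. The semivariance is the expectation of $(\mu-D)_+^2$, a function that cannot be written down until the mean $\mu$ is known. Quantile partitions likewise depend on earlier information. A description of demand therefore uses two resources: the number of statistics, and the number of rounds in which they are requested. The second matters when each request needs a new forecast, or a new pass over data held by someone else.

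In this paper we allow arbitrary statistics and determine how far more statistics can substitute for more rounds. For one product the substitution follows a power law. For many products it can fail almost completely.

Several results are known for a single round. Cristi, Russo and Zhang [4] show that demand distributions with the same moments can require incompatible orders. Megow, Stein and Verschae [13] compare summaries of a distribution in a search problem. The exponent $3/2$ appears in a width estimate of Gluskin [9]. Up to logarithms, it also appears in the work of Gopalan et al. [10] on statistics that approximate all univariate convex Lipschitz losses. The one-round case of our single-product upper bound follows from these ideas. We add matching upper and lower bounds on regret for every number of rounds, without logarithmic losses.

For many decision variables, the lower bounds on rounds that we know of restrict what may be asked. Nemirovski [15] and Bubeck et al. [3] allow values and gradients. Woodworth et al. [21] also allow proximal steps and obtain the rate $1/r$. Smith, Thakurta and Upadhyay [19] ask whether interaction is necessary for convex learning under local privacy, and prove lower bounds for methods that inspect the cost near chosen points.

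Unrestricted expectations, observed with an error, form the statistical query model of Kearns [12]; see Feldman, Guzmán and Vempala [8]. In that model Dagan and Feldman [5] prove that one round is insufficient, even for linear models. To our knowledge, no polynomial lower bound on the number of rounds was known for convex optimization with unrestricted statistics.

Our results are the following.

1. *The value of a round for one product:* With demand in $[0,1]$, a fixed critical fractile and $k_i$ statistics in round $i$, the minimax regret of deterministic policies is $\prod_i k_i^{-3/2}$, up to a constant factor per round. Explicit piecewise linear statistics attain it.

2. *Interval partitions are suboptimal:* In the same setting, second-order statistics on $k_i$ intervals give $\prod_i k_i^{-1}$, and no adaptive rule for choosing the intervals improves this rate.

3. *Statistics cannot replace rounds for many products:* For convex Lipschitz costs on the nonnegative part of the unit ball, the worst-case regret of deterministic policies has order $1/r$ whenever $k\ge d\ge Cr^4\log(2rk)$. For fixed $r$, this allows $k$ to be exponential in $d$. The hard cost has many linear pieces.

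4. *Uncertainty in the estimates:* If $d\ge Cr^3\log(2rk/\tau)$, the same lower bound holds for randomized policies whose statistics lie in $[-1,1]$ and are observed within $\tau$. It also holds under local privacy with fresh samples in each round.

Section 2 treats one product and Section 3 treats many. Appendix A constructs the hard multi-product instance, and Appendix B contains the proofs. Throughout, $r\ge1$, and $C$ denotes an absolute constant that may differ between statements.

## 2 Ambiguity-Averse, Single-Product Newsvendor

Let $\beta=1-\frac cp\in(0,1)$ and $\beta_0=\min\{\beta,1-\beta\}$. We measure money in units of $p$. The negative of the expected profit, and its right derivative, are

$$F(q)=\mathrm E(q-D)_+-\beta q,\qquad F'(q)=\Pr(D\le q)-\beta .$$

A *statistic* is a bounded measurable function of demand. In round $i=1,\dots,r$, a *policy* chooses $k_i$ statistics as a function of the earlier answers and learns their exact expectations. After round $r$ it chooses $q$. Its *regret* is the supremum of $F(q)-\min F$ over all admissible distributions.

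Policies are deterministic except in Section 3.4, so nature knows how the statistics will be chosen. Unless stated otherwise, every distribution on $[0,1]$ is admissible in this section.

### 2.1 Partitioned Model

In the model of [14], repeated over $r$ rounds, the policy divides $[0,1]$ into at most $k_i$ intervals in round $i$. It learns the probability and the first two partial moments of each interval. Let $R_{\rm part}$ be the infimum of the regret over such policies.

**Proposition 2.1.** *For all positive integers $k_1,\dots,k_r$,*

$$\frac{\beta_0}{2}\prod_{i=1}^r\frac1{360\,k_i}\;\le\;R_{\rm part}\;\le\;\prod_{i=1}^r\frac1{k_i}.$$

*Proof.* See Appendix B.

### 2.2 General Statistics Model

Let $R$ be the infimum of the regret when any $k_i$ statistics may be used in round $i$.

**Theorem 2.1.** *For all positive integers $k_1,\dots,k_r$,*

$$\frac{\beta_0}{4}\prod_{i=1}^r\frac1{300\,k_i^{3/2}}\;\le\;R\;\le\;\prod_{i=1}^r\frac{C}{k_i^{3/2}}.$$

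*Proof.* See Appendix B.

The same rate holds if the newsvendor starts from the ambiguity set of [14]. Recall that the normalized semivariance is $s=\big(\mathrm E(D-\mu)_+^2-\mathrm E(\mu-D)_+^2\big)/\sigma^2$.

**Corollary 2.1.** *Let the admissible distributions be those on $[0,\infty)$ with given $\mu$, $\sigma$ and $s$. Suppose that one of them has a continuous positive density on $(0,\infty)$. Then both bounds of Theorem 2.1 hold after multiplication by positive constants that depend only on $\mu,\sigma,s$ and $\beta$.*

*Proof.* See Appendix B.

### 2.3 Comparing the Two Models

Fix $r$ and $\beta$. Regret $\varepsilon$ requires on the order of $\varepsilon^{-1/r}$ partitioned statistics, but only $\varepsilon^{-2/(3r)}$ general ones. In terms of exponents, two rounds of general statistics are worth three rounds of partitions.

A partition is weak when much of the probability falls in one cell. Our policy adds up tent functions over many separated short intervals, in a pattern that reveals any interval carrying substantial probability. The constant $C$ is large and has not been optimized, so this comparison is asymptotic.

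## 3 Ambiguity-Averse, Multi-Product Newsvendor

The order is now a vector in

$$\mathcal Q=\{q\in\mathbb R^d:\ q\ge0,\ \|q\|_2\le1\}.$$

The cost $\ell(q,D)$ is known, and every distribution of the demand vector $D$ on its given domain is admissible. We call $\ell$ *regular* if it is convex and 1-Lipschitz in $q\in\mathbb R^d$, measurable in $D$, and bounded at $q=0$. Put $F(q)=\mathrm E\,\ell(q,D)$. Policies and regret are defined as before, with $k$ statistics in each round.

### 3.1 Smoothed Gradient Model

One natural choice of statistics is the gradient of a smoothed cost at a trial order. The resulting bound is a standard consequence of smoothing and acceleration [16, 2].

**Proposition 3.1.** *For every regular cost, some $r$-round policy with $d$ statistics per round has regret at most $2/(r+1)$.*

*Proof.* See Appendix B.

### 3.2 General Statistics Model

A policy could also ask for covariances, higher mixed moments, partitioned moments, or statistics tailored to the cost. Our main theorem shows that, in the worst case, these improve Proposition 3.1 by at most a constant factor.

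**Theorem 3.1.** *Suppose $d\ge Cr^4\log(2rk)$. There is a regular cost with demand in $\{0,1\}^d$, equal to a maximum of finitely many affine functions of $(q,D)$, for which every deterministic $r$-round policy with $k$ exact statistics per round has regret at least*

$$\frac1{10(r+2)}.$$

*Proof.* See Appendix B.

**Corollary 3.1.** *Suppose $k\ge d\ge Cr^4\log(2rk)$. Over regular costs whose gradient in $q$ is 1-Lipschitz, the largest minimax regret lies between $1/(200(r+2)^2)$ and $2/(r+1)^2$.*

*Proof.* See Appendix B.

### 3.3 Comparing the Two Models

Lower bounds for gradient and proximal methods use a chain of hidden directions, each of which can be found only after its predecessor. Arjevani and Shamir [1] and Woodworth and Srebro [20] divide the links of such a chain between two functions. We use their even and odd chain.

That construction alone does not withstand general statistics, because a statistic can read the hidden directions directly from the scenario. We therefore place each true link in a long list of random decoys. The decoys have little effect on the cost of the best order. A statistic can pick out a true link if it knows the preceding direction, and otherwise can hardly detect it. This resembles the use of pointer chasing in local privacy by Joseph, Mao and Roth [11].

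A second difficulty is that an exact expectation can reveal an arbitrarily small signal. We reserve a small amount of probability and rearrange it after each round, so that all earlier answers remain exactly correct.

### 3.4 Uncertainty in the Estimates

If expectations are not exact, the lower bound also covers randomized policies. Fix $\tau\in(0,1)$ and consider two kinds of information.

(a) In each round the policy chooses $k$ statistics with values in $[-1,1]$. Nature reports each expectation with an error of at most $\tau$.

(b) In each round the policy receives $k$ fresh independent demand samples, each through a random channel $\Gamma$ chosen at the start of the round. The channels satisfy $\Gamma(A\mid D)\le\tau^{-1}\Gamma(A\mid D')$ for all $A,D,D'$.

Model (a) is the statistical query model. Model (b) is local differential privacy with parameter $\log(1/\tau)$.

**Theorem 3.2.** *Suppose $d\ge Cr^3\log(2rk/\tau)$. There is a cost of the form in Theorem 3.1 for which every randomized $r$-round policy in model (a) or (b) has worst-case expected regret at least $1/(10(r+2))$.*

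*Proof.* See Appendix B.

In model (a), suppose also that $k\ge d$ and $\tau\le1/(r\sqrt d)$. Smoothed gradients are then available with error at most $1/r$. On a domain of bounded diameter, the accelerated method of d'Aspremont [6] loses only a constant multiple of the gradient error. Hence $1/r$ is the optimal rate in this range.

## 4 Conclusion

Semivariance is an instance of a general device: using one statistic to design the next. We have determined the value of this device at the two ends of the range of dimensions. For one product, a round of $k$ well-chosen statistics reduces the minimax regret by a factor of order $k^{3/2}$. For general convex Lipschitz costs in sufficiently high dimension, regret $\varepsilon$ takes on the order of $1/\varepsilon$ rounds, even with exponentially many exact statistics in each.

We have not determined the rates for a fixed number $d\ge2$ of products. Our hard cost also has more linear pieces than the policy has statistics. It remains open how many rounds are needed when the number of statistics greatly exceeds the size of the linear program that defines the cost.

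## Appendix A A Hard Multi-Product Instance

Fix $r$ and an integer $M\ge1$. Put $T=r+1$ and $\gamma=1/(128(T+1))$. Let $N$ be the least power of two with $N\ge M/\gamma$. We call the elements of $\{1,\dots,N\}$ *keys*, and fix one key $v_0$.

**Directions.** There are unit vectors $g_1,\dots,g_N\in\mathbb R^b_+$, with $b=O(r^2\log N)$, such that

$$0\le\langle g_u,g_w\rangle\le\gamma\qquad(u\ne w).$$

To construct them, draw $N$ random words of length $L=2\gamma^{-1}\log_2N$ over an alphabet of size $A=\lceil2e/\gamma\rceil$. Two words agree in at least $\gamma L$ places with probability at most $(e/(\gamma A))^{\gamma L}\le N^{-2}$. So some choice has no such pair. Let $g_u\in\mathbb R^{AL}$ be the normalized indicator of the graph of word $u$.

**Scenarios.** Identify ordered pairs of keys with the field of $N^2$ elements, and fix distinct elements $t_1,\dots,t_M$ of that field. A *list* is a sequence $X_m=a+t_ma'$, $m=1,\dots,M$.

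- In a *null list*, $a$ and $a'$ are independent and uniform. Its entries are uniform and pairwise independent.
- A list *planted at* a pair $x$ is obtained by choosing $m$ uniformly and conditioning a null list on $X_m=x$. Given $m$, each other entry is still uniform.

A *scenario* $\xi$ consists of a parity and one list for each level $i\in\{1,\dots,T\}$ of that parity. Set $D_{iuw}(\xi)=1$ if level $i$ has a list containing $(u,w)$, and $D_{iuw}(\xi)=0$ otherwise.

**Cost.** Assume $d\ge(T+1)b$. Write $q=(q_0,\dots,q_T)$ with $q_i\in\mathbb R^b$, ignoring any further coordinates. Define

$$\ell(q,\xi)=\frac1{\sqrt{2(T+1)}}\left[-\frac12\langle g_{v_0},q_0\rangle+\sum_{i=1}^T\max_{u,w}\Big(D_{iuw}(\xi)-1+\langle g_u,q_{i-1}\rangle-\langle g_w,q_i\rangle\Big)_+\right].$$

Each level thus pays for the largest shortfall among its demand classes. In the gradient of any linear piece of the bracket, each block is a difference of two nonnegative vectors of norm at most one. Such a difference has norm at most $\sqrt2$. Hence $\ell$ is convex and 1-Lipschitz in $q$. Since $\ell(0,\xi)=0$, we also have $|\ell|\le1$ on $\mathcal Q$.

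There are at most $2N^{4T}\le2^d$ scenarios, so we can give them distinct codes in $\{0,1\}^d$. Let $\rho_\xi(D)$ be the affine function that equals, on $\{0,1\}^d$, the Hamming distance to the code of $\xi$. The cost

$$\max_\xi\{\ell(q,\xi)-2\rho_\xi(D)\}$$

is regular and is a maximum of affine functions of $(q,D)$. It equals $\ell(q,\xi)$ when $q\in\mathcal Q$ and $D$ is the code of $\xi$. It therefore suffices to prove the lower bounds for distributions on scenarios. The dimension required is

$$(T+1)b=O\big(r^3\log(2rM)\big).\tag{A.1}$$

**Distributions.** Given keys $v_1,\dots,v_i$, define $P_i$ as follows. Choose the parity uniformly, and draw the lists of that parity independently. The list of level $j$ is planted at $(v_{j-1},v_j)$ if $j\le i$, and is null otherwise. We write $\nu\psi$ for the integral of $\psi$ against a measure $\nu$. Finally, let

$$q^v=(g_{v_0},\dots,g_{v_T})/\sqrt{T+1}\in\mathcal Q.$$

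**Lemma A.1.** *Fix $q\in\mathcal Q$ and $v_1,\dots,v_r$. For at least three quarters of the keys $v_T$,*

$$P_T\,\ell(q,\cdot)-P_T\,\ell(q^v,\cdot)\ge\frac1{6(r+2)}.$$

*Proof.* Let $B(q)$ be the expectation of the bracket under $P_T$, and put $x_i=\langle g_{v_i},q_i\rangle$. Each level has a list with probability $1/2$, and that list contains its planted pair. Thus

$$B(q)\ge-\frac{x_0}2+\frac12\sum_{i=1}^T(x_{i-1}-x_i)=-\frac{x_T}2 .$$

At $q^v$, the planted pair and all unlisted pairs contribute zero. Any other entry $(u,w)$ of list $i$ contributes at most $\gamma/\sqrt{T+1}$ if $u\ne v_{i-1}$, and at most $1/\sqrt{T+1}$ in any case. The probability that an unplanted entry has $u=v_{i-1}$ is at most $M/N\le\gamma$. Hence

$$B(q^v)\le\frac{-\frac12+T\gamma}{\sqrt{T+1}}\le-\frac{3}{8\sqrt{T+1}} .$$

The Gram matrix of the $g_u$ has norm at most $1+N\gamma$. So the average of $x_T^2$ over $v_T$ is at most $1/N+\gamma\le2\gamma$. By Markov's inequality, $x_T\le1/(4\sqrt{T+1})$ for at least three quarters of the keys. For these keys $B(q)-B(q^v)\ge1/(4\sqrt{T+1})$. Divide by $\sqrt{2(T+1)}$. □

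**Lemma A.2.** *Fix $1\le i\le r$, keys $v_1,\dots,v_{i-1}$ and a function $\psi$ with $|\psi|\le1$. If $v_i$ and $v_{i+1}$ are independent and uniform, then*

$$\mathrm E\,(P_{i+1}\psi-P_i\psi)^2\le\frac1{4M}.$$

*Proof.* The two distributions differ only in the list of level $i+1$. The other lists of that parity are null or depend only on $v_0,\dots,v_{i-1}$. Condition on this parity and average $\psi$ over those other lists. This gives a function $\bar\psi$ of one list, with $|\bar\psi|\le1$, that does not depend on $(v_i,v_{i+1})$.

For a null list, let $h_m(x)=\mathrm E[\bar\psi\mid X_m=x]-\mathrm E\bar\psi$. Then

$$P_{i+1}\psi-P_i\psi=\frac1{2M}\sum_{m=1}^Mh_m(v_i,v_{i+1}).$$

By pairwise independence, the spaces of mean-zero functions of the different $X_m$ are orthogonal. Bessel's inequality gives $\sum_m\mathrm E\,h_m(X_m)^2\le1$. The pair $(v_i,v_{i+1})$ has the same law as each $X_m$, so the Cauchy–Schwarz inequality completes the proof. □

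## Appendix B

For the single-product lower bounds on $[0,1]$, it suffices to treat $\beta=1/2$ and multiply by $2\beta_0$. Indeed, replace a distribution $f$ by

$$2\beta_0f+(\beta-\beta_0)\delta_0+(1-\beta-\beta_0)\delta_1,$$

where $\delta_x$ is a unit mass at $x$. On $[0,1)$, the new $F'$ is $2\beta_0$ times the derivative for $f$ at fractile $1/2$.

We also use the following *scaling rule*. Suppose a distribution places a rescaled copy of $f$, with mass $m$, on an interval of length $w$. Suppose it has no other mass there, and mass $\beta-m/2$ to the left. Moving an order to the nearest point of the interval does not increase its cost. Inside the interval, regret is $mw$ times the regret for $f$ at fractile $1/2$.

In the upper bounds, $q^*$ denotes the least $x$ with $\Pr(D\le x)\ge\beta$.

### B.1 Proof of Proposition 2.1

For the upper bound, keep an interval containing $q^*$. In round $i$, divide it into $k_i$ equal parts and extend the outer parts to the ends of $[0,1]$. The probabilities identify a part containing $q^*$. Since $|F'|\le1$, the regret is at most the final length.

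For the lower bound, let $\beta=1/2$. With no rounds, the distributions $\delta_0$ and $\delta_1$ force regret at least $1/4$.

Given a first partition, choose a closed interval of length $1/(2k_1)$ inside one cell, and identify it affinely with $[-3,2]$. Let $L_1,L_2,L_3$ be the quadratic Lagrange polynomials for the nodes $-1,-2,-3$. Each is at most $6$ on $[0,1]$. With $m=1/36$, map a distribution $f$ on $[0,1]$ to

$$mf+\sum_{j=1}^3\Big(\frac{1+m}6-m\,\mathrm E_fL_j\Big)\delta_{-j}+\frac{1-m}2\,\delta_2 .$$

This is a probability distribution with mass $(1-m)/2$ on each side of $[0,1]$. The expectation of any quadratic does not depend on $f$, so neither do the first answers.

A later partition induces a partition of $[0,1]$ with no more cells. The partitioned statistics of $f$ on these cells determine the three weights above, and hence the later answers. The remaining rounds therefore define a partition policy for $f$. The scaling rule gives the factor $m/(10k_1)=1/(360k_1)$, and induction completes the proof. □

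### B.2 Proof of Theorem 2.1

**Lower bound.** Let $\beta=1/2$, and let $\mathcal D$ be the set of probability densities on $[0,1]$ with $\|f\|_2\le2$. We allow every continuous affine functional on $L^2$ as a statistic, and prove that the regret over $\mathcal D$ is at least

$$\frac5{32}\prod_{i=1}^r\frac1{300\,k_i^{3/2}}.\tag{B.1}$$

With no rounds, this follows from the uniform densities on $[0,1/4]$ and $[3/4,1]$.

For the induction step, divide $[1/3,2/3]$ into $2k_1$ cells of length $w=1/(6k_1)$. Let $H_j$ consist of the $L^2$ functions supported on cell $j$ with integral zero, and let $H=\bigoplus_jH_j$. Represent the linear parts of the first statistics by $L^2$ functions, and let $V$ be the span of their projections onto $H$. Write $\Pi$ and $\Pi_j$ for the orthogonal projections onto $V$ and $H_j$.

The Hilbert–Schmidt norms satisfy $\sum_j\|\Pi\Pi_j\|_{HS}^2=\dim V\le k_1$. Fix $j$ with $\|\Pi\Pi_j\|_{HS}^2\le1/2$. The operator $A=\Pi\Pi_j\Pi$ on $V$ then has norm at most $1/2$. For $g\in H_j$, define

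$$Ug=-(I-\Pi_j)(I-A)^{-1}\Pi g .$$

Then $Ug$ lies in $H$ and vanishes on cell $j$. Moreover,

$$\Pi(g+Ug)=0,\qquad\|U\|_{HS}\le\sqrt2 .$$

Take an orthonormal basis $(b_l)$ of the finite-dimensional space $(\ker U)^\perp\subset H_j$, and put $e=\big(\sum_l(Ub_l)^2\big)^{1/2}$. Then $\|e\|_2\le\sqrt2$, and $|Ug|\le\|g\|_2\,e$ almost everywhere.

Let $m=\sqrt w/20$. For $f\in\mathcal D$, let $f_j$ be $f$ rescaled to a probability density on cell $j$, and put $g=\Pi_j(mf_j)$. Thus $\|g\|_2\le\|mf_j\|_2\le1/10$. Define

$$\mathcal E(f)=mf_j+\Big(\frac e{10}+Ug\Big)+a_-\mathbf 1_{[0,1/3]}+a_+\mathbf 1_{[2/3,1]} .$$

Choose $a_\pm$ so that the mass on each side of cell $j$ is $(1-m)/2$. Since $Ug$ integrates to zero on every cell, $a_\pm$ do not depend on $f$. Since $\int e/10\le\sqrt2/10$, they lie in $[0,3/2]$.

The term in parentheses lies between $0$ and $e/5$, and the four terms have disjoint supports. So $\mathcal E(f)$ is a probability density with

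$$\|\mathcal E(f)\|_2^2\le0.01+0.08+1.5<4 .$$

Hence $\mathcal E$ is a continuous affine map of $\mathcal D$ into itself. The part of $\mathcal E(f)$ that varies with $f$ is $g+Ug$, which lies in $H$ and is orthogonal to $V$. The first answers are therefore constant. Every later statistic of $\mathcal E(f)$ is a continuous affine functional of $f$.

The scaling rule gives the factor $mw=(6k_1)^{-3/2}/20\ge k_1^{-3/2}/300$. This proves (B.1). Multiplying by $2\beta_0$ gives the stated lower bound.

**Upper bound.** Call a closed interval $I$ a *$G$-bracket* if $q^*\in I$ and

$$|F'(x)|\le\frac G{\sqrt{|I|\operatorname{dist}(x,\partial I)}}\quad\text{in the interior of }I .$$

By integration, every order in a $G$-bracket has regret at most $3G$. The interval $[0,1]$ is a 1-bracket. The next lemma uses the polynomial construction of nearly orthogonal vectors (see DeVore [7]).

**Lemma B.1.** *Let $n=2^h$ with $h\ge0$ an integer. Suppose $|F'|\le S$ in the interior of a closed interval $J$, where $S$ is known. There are at most $800n$ statistics that yield a $12S|J|n^{-3/2}$-bracket whenever $q^*\in J$. They include $\mathbf 1\{D\le x\}$ at both endpoints $x$ of $J$.*

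*Proof.* Level $i$ of $J$ consists of its $n2^i$ equal subintervals. Let $s(\Delta)$ be the average of $F'$ on such an interval $\Delta$, and put $\gamma_i=\sqrt{2^i/n}$.

At the $n+1$ grid points $x$ of level zero, request $\mathbf 1\{D\le x\}$ and $(x-D)_+$. These give $s$ exactly on level zero. They also identify a level-zero cell $\Delta_0$ containing $q^*$.

Let $\Lambda_\Delta$ be the tent function on $\Delta$, equal to one at the midpoint and zero at the ends. The left and right halves $\Delta^-$ and $\Delta^+$ satisfy

$$s(\Delta^\pm)=s(\Delta)\pm\tfrac12\mathrm E\Lambda_\Delta(D).\tag{B.2}$$

On each level, $\sum_\Delta\mathrm E\Lambda_\Delta(D)\le\Pr(D\in\operatorname{int}J)\le2S$.

For $0\le i<h$, put $t=4(i+1)$ and choose a prime $z\in[t/\gamma_i,2t/\gamma_i]$. The number of polynomials of degree at most $t$ over $\mathbb F_z$ is at least

$$\gamma_i^{-t}=2^{2(i+1)(h-i)}\ge n^2 .$$

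Assign distinct polynomials to the intervals of level $i$, and let $y_\Delta\in\mathbb R^{z^2}$ be the normalized indicator of the assigned graph. Distinct vectors have inner product in $[0,\gamma_i]$.

Request the $z^2\le64(i+1)^2n2^{-i}$ coordinates of $\sum_\Delta\Lambda_\Delta(D)y_\Delta$. The inner product of the answer with $y_\Delta$ estimates $\mathrm E\Lambda_\Delta(D)$ within $2S\gamma_i$. Since $\sum_{i\ge0}(i+1)^22^{-i}=12$, we have used at most $4n+768n$ statistics.

By (B.2), we can estimate $s$ on each level $i\le h$ within $S\sum_{l<i}\gamma_l\le3S\gamma_i$. On levels $i>h$, the estimate zero has this accuracy. For an interval of length $w$, the error bound is therefore

$$\epsilon(w)=\frac{3S}n\sqrt{|J|/w}.$$

Call a grid interval $\Delta\subset\Delta_0$ *falling* if its estimate is below $-\epsilon(|\Delta|)$, and *rising* if its estimate is above $\epsilon(|\Delta|)$. There are finitely many of each. Let $a$ be the largest left endpoint among $\Delta_0$ and the falling intervals. Let $b$ be the smallest right endpoint among $\Delta_0$ and the rising intervals. Then $a\le q^*\le b$.

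For $a<x<b$, the open interval $(a,x)$ contains a closed grid interval of length at least $(x-a)/4$. That interval is not falling, so monotonicity gives $F'(x)\ge-2\epsilon((x-a)/4)$. Similarly, $F'(x)\le2\epsilon((b-x)/4)$. Hence

$$|F'(x)|\le\frac{12S\sqrt{|J|}}{n\sqrt{\min\{x-a,\,b-x\}}}.$$

Since $b-a\le|J|/n$, the interval $[a,b]$ is the required bracket. □

Now let $I$ be a $G$-bracket of positive length, and let $n=2^h\ge2$. For $m=1,\dots,3h$, take the two subintervals whose distance from the nearer end of $I$ ranges from $2^{-m-1}|I|$ to $2^{-m}|I|$. On each such piece $J$ we may take $S|J|\le G2^{-m/2}$.

In one round, apply Lemma B.1 to all these pieces, with $n2^{-\lfloor m/3\rfloor}$ in place of $n$. This takes at most $8000n$ statistics. The answers identify which piece, or which of the two remaining end intervals, contains $q^*$.

If $q^*$ lies in one of the pieces, the lemma gives a $12Gn^{-3/2}$-bracket. An end interval has length $2^{-3h-1}|I|$, so if it contains $q^*$ it is itself a $Gn^{-3/2}$-bracket.

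If $k_i\ge16000$, let $n$ be the largest power of two with $8000n\le k_i$. Otherwise, keep the old bracket. In both cases round $i$ multiplies $G$ by at most $Ck_i^{-3/2}$. □

### B.3 Proof of Corollary 2.1

By Chebyshev's inequality, $|q^*-\mu|\le\sigma/\sqrt{\beta_0}$. This gives an initial bracket with $G\le2\sigma/\sqrt{\beta_0}$, and the upper bound follows as above.

For the lower bound, start from the admissible distribution with positive density, and let $q^*$ be its optimal order. Choose two compact intervals in $(0,\infty)$, one to the left of both $\mu$ and $q^*$, and one to the right of both. On their union $Y$, the functions

$$\mathbf 1\{x<q^*\},\quad\mathbf 1\{x>q^*\},\quad x,\quad(x-\mu)_+^2,\quad(\mu-x)_+^2$$

are linearly independent. They therefore have a dual system of bounded functions supported on $Y$.

Take a short interval $I$ around $q^*$, disjoint from $Y$, with equal probability on the two sides of $q^*$. Replace the density on $I$ by a rescaled copy of $f\in\mathcal D$ with the same mass. Use the dual system to restore the last three expectations without changing the mass on either side of $I$.

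The correction is affine in $f$ and tends to zero uniformly as $I$ shrinks. For a sufficiently short $I$, the result is thus admissible for every $f\in\mathcal D$. Apply the scaling rule and (B.1). □

### B.4 Proof of Proposition 3.1

Let

$$\ell_\lambda(q,D)=\min_{y\in\mathbb R^d}\Big\{\ell(y,D)+\frac{\|q-y\|_2^2}{2\lambda}\Big\}.$$

This function is convex in $q$ and lies between $\ell-\lambda/2$ and $\ell$. Its gradient has norm at most one and is $1/\lambda$-Lipschitz. One round of $d$ statistics gives the gradient of $\mathrm E\,\ell_\lambda$ at any chosen point.

Start the accelerated projected gradient method at zero. After $r$ gradients, its error on $\mathcal Q$ is at most $2/(\lambda(r+1)^2)$ [2, Theorem 4.4]. The regret for $\ell$ exceeds this by at most $\lambda/2$. Take $\lambda=2/(r+1)$. □

### B.5 Proof of Theorem 3.1

We first recall a form of Auerbach's lemma. Let $V$ be a space of functions on a finite set. Fix a basis, and choose $\dim V$ points $\xi_j$ that maximize the absolute determinant of its evaluation matrix. Cramer's rule gives functions $\psi_j\in V$ with $|\psi_j|\le1$ such that $\phi=\sum_j\phi(\xi_j)\psi_j$ for all $\phi\in V$. Consequently, every signed measure $\nu$ agrees on $V$ with

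$$\pi\nu=\sum_j(\nu\psi_j)\,\delta_{\xi_j}.$$

Set

$$K=1+rk,\qquad\eta=\frac1{40(r+2)},\qquad\theta_i=\frac\eta{(2K)^i},\qquad M=\Big\lceil\frac{16K}{\theta_r^2}\Big\rceil,$$

and use the instance of Appendix A. Since $\log M=O(r\log(2rk))$, (A.1) shows that the assumed dimension suffices.

Fix a policy. We choose the keys and the answers round by round. Let $V_i$ be the span of the constants and all statistics requested through round $i$, so that $\dim V_i\le K$. Let $\xi_{ij}$, $\psi_{ij}$ and $\pi_i$ be given by the lemma for $V_i$. Put $u_i=\sum_j\delta_{\xi_{ij}}$ for $i\le r$, and $u_{r+1}=0$. For $i\le r$, define

$$Z_i=\sum_j(P_{i+1}\psi_{ij}-P_i\psi_{ij})^2 .$$

**Choice of keys.** For $i\le r$, we choose $v_i$ after the statistics of round $i$ are announced and before they are answered. At that time $V_i$ is fixed. By Lemma A.2, the average of $Z_i$ over $(v_i,v_{i+1})$ is at most $K/(4M)$. We require

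$$\mathrm E_{v_{i+1}}Z_i\le\frac KM,\qquad\text{and, if }i\ge2,\qquad Z_{i-1}\le\frac{4K}M .$$

By Markov's inequality, the first condition excludes at most a quarter of the keys. So does the second, because $v_{i-1}$ satisfied the first condition. A suitable $v_i$ therefore exists.

We choose $v_{r+1}$ after the policy announces its order $q$. We require $Z_r\le4K/M$ and the conclusion of Lemma A.1. Again, each condition excludes at most a quarter of the keys.

Once $v_{i+1}$ has been chosen, the definition of $M$ gives

$$|P_{i+1}\psi_{ij}-P_i\psi_{ij}|\le\theta_i/2\quad\text{for all }j.\tag{B.3}$$

**Choice of answers.** After choosing $v_i$, we construct a probability distribution

$$W_i=(1-\eta)P_i+\omega_i,\qquad\omega_i\ge\theta_iu_i .$$

For $i\le r$, we answer round $i$ with the expectations under $W_i$. Start with $\omega_1=\eta u_1/\dim V_1$. Given $W_i$ and $v_{i+1}$, put

$$\nu=(1-\eta)(P_{i+1}-P_i)+\theta_{i+1}u_{i+1},\qquad W_{i+1}=W_i+\nu-\pi_i\nu .$$

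By (B.3), $|\nu\psi_{ij}|\le\theta_i/2+K\theta_{i+1}=\theta_i$. Hence $\pi_i\nu\le\theta_iu_i\le\omega_i$, and

$$\omega_{i+1}=\omega_i-\pi_i\nu+\theta_{i+1}u_{i+1}\ge\theta_{i+1}u_{i+1}.$$

Also, $W_{i+1}$ agrees with $W_i$ on $V_i$, which contains the constants. So $W_{i+1}$ is a probability distribution that reproduces all earlier answers exactly.

**Regret.** When the true distribution is $W_{r+1}$, the policy receives the answers above and orders $q$. The measure $\omega_{r+1}$ is nonnegative with mass $\eta$, and $|\ell|\le1$ on $\mathcal Q$. Comparing $q$ with $q^v$, the regret is at least

$$\frac{1-\eta}{6(r+2)}-2\eta\ge\frac1{10(r+2)}.\qquad\square$$

### B.6 Proof of Corollary 3.1

The upper bound is the accelerated gradient estimate in B.4, without smoothing. For the lower bound, take the cost $\ell$ of Theorem 3.1 and $\lambda=1/(10(r+2))$. The cost $\lambda\ell_\lambda$ is regular and has a 1-Lipschitz gradient. A policy with regret $\varepsilon$ for this cost has regret at most $\varepsilon/\lambda+\lambda/2$ for $\ell$. By Theorem 3.1 this is at least $\lambda$, so $\varepsilon\ge\lambda^2/2$. □

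### B.7 Proof of Theorem 3.2

Use Appendix A with $M=\lceil(5r^2k/\tau)^2\rceil$. By (A.1), the assumed dimension suffices. Draw $v_1,\dots,v_T$ independently and uniformly, and let $P_T$ be the true distribution.

Consider a simulated run in which round $i$ uses $P_i$ in place of $P_T$, with exact answers in model (a). In this run, the history before round $i$ and the keys $v_1,\dots,v_{i-1}$ are jointly independent of $v_i,\dots,v_T$. Let $\psi$ be any function determined by that history with $|\psi|\le1$. Applying Lemma A.2 to each of the at most $r$ steps from $P_i$ to $P_T$ gives

$$\mathrm E\,|P_T\psi-P_i\psi|\le\frac r{2\sqrt M}.\tag{B.4}$$

In model (a), let nature report the simulated answer whenever it is within $\tau$ of the truth, and the truth otherwise. By (B.4) and Markov's inequality, the real and simulated runs differ with probability at most $r^2k/(2\tau\sqrt M)\le1/10$.

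In model (b), fix a scenario $\xi_0$. For a channel $\Gamma$ with output $z$, put

$$\psi_z(\xi)=\tau\,\frac{d\Gamma(\cdot\mid\xi)}{d\Gamma(\cdot\mid\xi_0)}(z)\in[0,1].$$

The total variation distance between the output laws under $P_T$ and $P_i$ is

$$\frac1{2\tau}\int|P_T\psi_z-P_i\psi_z|\,\Gamma(dz\mid\xi_0).$$

By (B.4), its expectation along the simulated run is at most $r/(4\tau\sqrt M)$. Couple the outputs optimally for as long as the two runs agree. There are $rk$ outputs, so the runs again differ with probability at most $1/10$.

In both models the simulated order is independent of $v_T$, even given $v_1,\dots,v_r$. By Lemma A.1, it has regret at least $1/(6(r+2))$ with probability at least $3/4$. The expected regret of the real run, averaged over the keys, is therefore at least

$$\Big(\frac34-\frac1{10}\Big)\frac1{6(r+2)}\ge\frac1{10(r+2)}.$$

Some fixed choice of keys gives at least this value. □
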